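# Soft-DTW Divergences in the Large Bandwidth Limit: Validity Sets In Exponentially Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the soft-DTW divergence with squared Euclidean cost is a valid divergence on series of length at most $n$ and diameter at most $1$ once its Gaussian bandwidth exceeds $3n(1+1/\sqrt2)^n$. We show that exponential growth is necessary in every dimension, even for series of bounded eccentricity.

## 1 Introduction

Soft dynamic time warping (soft-DTW) [2] is a differentiable loss between time series, used for averaging, classification and sequence prediction. Up to a factor, it is minus the logarithm of the global alignment kernel [3], which sums a product of local kernel values over all alignments. With the usual squared Euclidean cost, the local kernel is Gaussian and the temperature of soft-DTW is its squared bandwidth.

Soft-DTW is not minimized when prediction and target agree. Blondel, Mensch and Vert [4] removed the self-comparison terms to obtain the *soft-DTW divergence* and a *sharp* variant. They proved that the target is a stationary point of both, and conjectured that both are nonnegative for the squared Euclidean cost.

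Nonnegativity of the soft-DTW divergence would follow if the global alignment kernel were positive definite. This holds when the local kernel $k$ makes $k/(1+k)$ positive definite [3], a condition that the Gaussian violates [4], [5]. Recent work [6] gives counterexamples for both divergences, and reports a result of Tanaka that the condition on $k/(1+k)$ is necessary for positive definiteness. The existence of negative values is therefore known.

These results leave open when the divergences can be trusted. Bandwidth is a tuning parameter, and temperatures up to $10^4$ are tried in [4]. Does a large bandwidth restore the conjecture for all series of a given length, and how large must it be? We show that it does, and that the required bandwidth is $e^{\Theta(n)}$ times the diameter of the data. The pointwise large-bandwidth limit was identified in [4], but we know of no earlier result on the growth of this threshold.

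Our method comes from Alvarez's analysis of centered kernel alignment (CKA) [1]. There, centering removes the constant term in the expansion of the Gaussian and exposes a linear kernel. The error is governed by eccentricity, the ratio of maximum to median distance. Removing self-comparison terms is also a form of centering, and it too exposes a linear kernel. This gives our upper bound.

For the lower bound we carry the cancellation further. We construct data for which the next three orders are exponentially small, and we compute the fourth, which is negative. Higher-order expansions of nearly constant kernels are familiar from the flat-limit literature [7]. Frequency resonances that first appear at high order are classical in the theory of Hill's equation [8].

## 2 Background and notation

### 2.1 Series and alignments

Let $X=(x_0,\dots,x_N)$ and $Y=(y_0,\dots,y_M)$ be series in $\mathbb R^d$. We write $n=N+1$ for length, $\Delta$ for the diameter of the set of all their entries, and $\|\cdot\|$ for the Frobenius norm.

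An *alignment* $\pi$ is a lattice path from $(0,0)$ to $(N,M)$ with steps $(1,0)$, $(0,1)$, $(1,1)$. Its vertices are called *cells*, and its cost is
$$C_\pi=\tfrac12\sum_{(i,j)\in\pi}|x_i-y_j|^2 .$$

The imaginary unit is $\iota$. The letter $c$ denotes a positive constant that may change between occurrences. Such constants, and those in $O(\cdot)$, do not depend on length, dimension or bandwidth.

### 2.2 The two divergences

For a bandwidth $\sigma$, put $\beta=1/\sigma^2$. The global alignment kernel and the soft-DTW divergence are
$$K(X,Y)=\sum_\pi e^{-\beta C_\pi},\qquad D_\sigma(X,Y)=-\frac1\beta\log\frac{K(X,Y)}{\sqrt{K(X,X)K(Y,Y)}}. \tag{1}$$
The sharp divergence replaces each $-\beta^{-1}\log K$ by the expected cost under the Gibbs distribution $e^{-\beta C_\pi}/K$. Equivalently,
$$S_\sigma=\partial_\beta(\beta D_\sigma). \tag{2}$$

### 2.3 Critical bandwidth

Let $\sigma^*(n,d)$ be the infimum of those $\sigma_0$ such that $D_\sigma(X,Y)\ge0$ for all $\sigma\ge\sigma_0$ and all series in $\mathbb R^d$ of lengths at most $n$ with $\Delta\le1$. Define $\sigma^*_{\rm sharp}(n,d)$ in the same way for $S_\sigma$, with both lengths equal to $n$.

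*Note on scaling.* We have $D_{t\sigma}(tX,tY)=t^2D_\sigma(X,Y)$, and likewise for $S_\sigma$. Hence a pair with $\Delta\le1$ and negative divergence exists at every bandwidth below the critical one.

### 2.4 Uniformly random alignments

The number $A(l,l')$ of paths from $(0,0)$ to $(l,l')$ is a Delannoy number [9]. Its generating function is $1/((1-s)(1-t)-2st)$, so
$$A(l,l')=\sum_k2^k\binom lk\binom{l'}k. \tag{3}$$
Put $z=\sqrt2-1$ and $p=1-z=\sqrt2\,z$, so that $1/p=1+1/\sqrt2$. Let $B(l,k)=\binom lkp^kz^{l-k}$ be the binomial probabilities. Then
$$g(l,l'):=z^{l+l'}A(l,l')=\sum_kB(l,k)B(l',k). \tag{4}$$

Write $P_*=(N,N)$. A uniformly random path to $P_*$ contains given cells $P_1\le\dots\le P_r$, ordered coordinatewise with repetitions allowed, with probability
$$g(P_1)\,g(P_2-P_1)\cdots g(P_*-P_r)\,/\,g(P_*). \tag{5}$$
Let $E$ be the $n\times n$ matrix whose $(i,j)$ entry is the probability that the path contains $(i,j)$.

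We will use the transform
$$\widehat B_k(\phi)=\sum_{l\ge0}B(l,k)e^{\iota l\phi}=\frac{(pe^{\iota\phi})^k}{(1-ze^{\iota\phi})^{k+1}}. \tag{6}$$
Its modulus is at most $\widehat B_k(0)=1/p$, and at most $e^{-ck}/p$ when $\phi$ stays a fixed distance from $2\pi\mathbb Z$. Unless both angles are multiples of $2\pi$, summing a geometric series gives
$$\sum_k\widehat B_k(\phi)\widehat B_k(\phi')=\frac1{\delta(\phi,\phi')},\qquad \delta(\phi,\phi')=1-ze^{\iota\phi}-ze^{\iota\phi'}-z^2e^{\iota(\phi+\phi')}. \tag{7}$$

The function $g$ is symmetric and takes values in $[0,1]$. For $l\ge1$,
$$\begin{gathered}g(l,l')=O(l^{-1/2}),\qquad g(l+1,l')-g(l,l')=O(1/l),\\ g(l,l)\ge c\,l^{-1/2},\qquad \sum_{P\in[0,N]^2}g(P)=O(N).\end{gathered} \tag{8}$$
The first two bounds hold for $B(l,k)$, uniformly in $k$, by Fourier inversion and the inequality $|z+pe^{\iota\phi}|\le e^{-c\phi^2}$ on $[-\pi,\pi]$. They pass to $g$ through Eq. 4. The third follows from the Chebyshev and Cauchy–Schwarz inequalities, and the fourth from $\widehat B_k(0)=1/p$.

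Finally, since $p>1/2$, Hoeffding's inequality gives
$$B(l,k)\le e^{-l/8}\qquad\text{if }k\le l/4. \tag{9}$$

## 3 Convergence proof and determination of the critical bandwidth

Section 3.1 states the main result and proves its upper bound. Section 3.2 proves its lower bound.

### 3.1 Linear kernel approximation of the divergences

**Theorem 1.** *Let $X\ne Y$ have lengths at most $n$, and let $\sigma\ge3n(1+1/\sqrt2)^n\Delta$. Then $D_\sigma(X,Y)>0$. If the lengths are equal, then $S_\sigma(X,Y)>0$ as well. Moreover, there are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $d\ge1$,*
$$e^{cn}\ \le\ \sigma^*(n,d),\ \sigma^*_{\rm sharp}(n,d)\ \le\ 3n\,(1+1/\sqrt2)^n .$$

For the upper bound, Lemma 1 shows that both divergences approach a quadratic form in $Y-X$. Lemma 2 finds the smallest eigenvalue of that form.

*Note.* Two natural strengthenings are false. The sharp divergence has no finite critical bandwidth if unequal lengths are allowed. Also, for $n\ge n_0$, no bandwidth makes $K$ positive definite on the series of length $n$ with values in a unit interval. See Appendix A.2.

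**Lemma 1.** *Let $X,Y$ have length $n$, let $V=Y-X$, and suppose $\sigma^2\ge2n\Delta^2$. Then each of $D_\sigma(X,Y)$ and $S_\sigma(X,Y)$ differs from $\frac12\operatorname{tr}(V^TEV)$ by at most $6n^2\Delta^2\|V\|^2/\sigma^2$.*

*Proof.* Let $F(t,t')=\log K(X+tV,X+t'V)$. This function is symmetric, so Eq. 1 is a mixed second difference:
$$\beta D_\sigma=\frac12\int_0^1\!\!\int_0^1\partial_t\partial_{t'}F\,dt\,dt'. \tag{10}$$
This is the centering step. Every term of $F$ that depends on at most one of the two series drops out.

Let $C$ be the cost of an alignment of $X+tV$ with $X+t'V$. Put
$$U=\partial_tC,\qquad U'=\partial_{t'}C,\qquad W=-\partial_t\partial_{t'}C=\sum_{(i,j)\in\pi}v_i\cdot v_j .$$
Taking moments under the Gibbs distribution,
$$\partial_t\partial_{t'}F=\beta\,\mathbb E_\beta W+\beta^2\operatorname{Cov}_\beta(U,U'),\qquad \mathbb E_0W=\operatorname{tr}(V^TEV). \tag{11}$$

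A path has fewer than $2n$ cells, and all interpolated entries lie in a convex set of diameter $\Delta$. Therefore
$$0\le C\le n\Delta^2,\qquad |W|\le2n\|V\|^2,\qquad |U|,|U'|\le2n\Delta\|V\|.$$
Set $\varepsilon=\beta n^2\Delta^2\|V\|^2$. The $\beta$-derivative of $\mathbb E_\beta W$ is $-\operatorname{Cov}_\beta(W,C)$. That of $\operatorname{Cov}_\beta(U,U')$ is minus the joint central moment of $U,U',C$. Cauchy–Schwarz and $\beta n\Delta^2\le1/2$ give
$$\begin{gathered}\beta\,|\partial_\beta\mathbb E_\beta W|\le\varepsilon,\qquad |\mathbb E_\beta W-\mathbb E_0W|\le\varepsilon,\\ \beta\,|\operatorname{Cov}_\beta(U,U')|\le4\varepsilon,\qquad \beta^2|\partial_\beta\operatorname{Cov}_\beta(U,U')|\le2\varepsilon .\end{gathered}$$
By Eqs. 10 and 11, the error for $D_\sigma$ is at most $\frac12(1+4)\varepsilon$. Differentiating as in Eq. 2, the error for $S_\sigma$ is at most $\frac12(1+1+8+2)\varepsilon=6\varepsilon$. $\square$

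**Lemma 2.** *The smallest eigenvalue of $E$ is $\lambda_n=2^N/A(N,N)$, and $\lambda_n\ge p^{2N}$.*

*Proof.* We have $A(N,N)E_{ij}=A(i,j)A(N-i,N-j)$. Applying Eq. 3 to both factors,
$$A(N,N)\,v^TEv=\sum_{k,l}2^{k+l}\Bigl(\sum_{i=0}^Nv_i\binom ik\binom{N-i}l\Bigr)^2 .$$
The inner sum vanishes when $k+l>N$ and equals $v_k$ when $k+l=N$. The right side is therefore at least $2^N|v|^2$.

Equality holds for $v_i=(-1)^i\binom Ni$, which annihilates every polynomial of degree less than $N$. Finally, $\lambda_n=p^{2N}/g(P_*)\ge p^{2N}$. $\square$

**Corollary 1.** *The positivity statements in Theorem 1 hold, and hence so do its upper bounds.*

*Proof.* Let $\mu=p^{2(n-1)}$. By Lemma 2, $\lambda_m\ge\mu$ for all $m\le n$. The hypothesis on $\sigma$ gives $\beta n^2\Delta^2\le p^2\mu/9\le\mu/24$. For equal lengths, Lemmas 1 and 2 bound both divergences below by $\mu\|X-Y\|^2/4$.

For unequal lengths, let the last indices be $N'>M'$. Eq. 3 and Cauchy–Schwarz give
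$$A(N',M')^2\le A(M',M')\bigl(A(N',N')-2^{N'}\bigr)\le(1-\mu)A(M',M')A(N',N').$$
Every alignment has weight between $e^{-\beta n\Delta^2}$ and $1$. Hence $\beta D_\sigma\ge\mu/2-\beta n\Delta^2>0$. $\square$

### 3.2 Negative values at exponentially large bandwidths

A small eigenvalue does not by itself produce a negative divergence, since the error in Lemma 1 could be positive in the relevant directions. The next result supplies the sign.

**Theorem 2.** *There are constants $\omega,c,C_0,n_0>0$ such that the following holds for $n\ge n_0$. The univariate series $x_i=2\cos(\omega i)$, $0\le i<n$, has eccentricity at most $C_0$, and there is a direction $V\in\mathbb R^n$ with*
$$\frac{d^2}{dt^2}D_\sigma(X,X+tV)\Big|_{t=0}<0\qquad\text{whenever}\quad C_0n^2\le\sigma\le e^{cn}.$$

We first describe $V$ and the expansion. Lemma 3 then suppresses the first three orders, and Lemmas 4 and 5 evaluate the fourth. Throughout, $N$ is large and $\omega/\pi$ is irrational. Constants may depend on $\omega$, which is fixed at the end.

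*The perturbation.* Let $J=\lfloor N/32\rfloor$. Let $w$ be the convolution of the tent $i\mapsto\max(0,1-|8i/N-4|)$ with the symmetric binomial distribution on $\{-J,\dots,J\}$.

Then $0\le w\le1$, the support of $w$ lies in $[N/4,3N/4]$, and $w_i\ge1/2$ when $|i-N/2|\le N/32$. With $\widehat w(\psi)=\sum_iw_ie^{-\iota\psi i}$,
$$|w_{i+1}-w_i|\le8/N,\qquad |\widehat w(\psi)|\le N\cos^{2J}(\psi/2). \tag{12}$$
We perturb $X$ by a windowed third harmonic:
$$x_i=e^{\iota\omega i}+e^{-\iota\omega i},\qquad v_i=2w_i\sin(3\omega i)=\iota w_i\bigl(e^{-3\iota\omega i}-e^{3\iota\omega i}\bigr). \tag{13}$$

*The expansion.* In the notation of Lemma 1, define
$$Q(\beta)=\frac{\partial_t\partial_{t'}K(X+tV,X+t'V)|_{t=t'=0}}{A(N,N)}=\mathbb E_0\bigl[(\beta W+\beta^2UU')e^{-\beta C}\bigr].$$
The variables $W,U,U',C$ are $O(N)$, and $C\ge0$. Hence, for $\beta\ge0$,
$$Q(\beta)=q_1\beta+q_2\beta^2+q_3\beta^3+q_4\beta^4+O(N^5\beta^5). \tag{14}$$

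To express the $q_m$, write
$$e^{-\beta u^2/2}=\Bigl(1+\sum_{m\ge1}e_m\beta^mu^{2m}\Bigr)^{-1},\qquad e_m=\frac1{2^mm!},$$
and expand a geometric series at every cell. A related device is used in [3]. The cells of a path are totally ordered, so
$$q_m=\sum_{r=1}^m(-1)^r\!\!\sum_{\substack{m_1+\dots+m_r=m\\ m_a\ge1}}\!\!\partial_t\partial_{t'}\,\mathbb E_0\!\!\sum_{\substack{P_1\le\dots\le P_r\\ P_a\in\pi}}\ \prod_{a=1}^re_{m_a}\bigl(x_{i_a}+tv_{i_a}-x_{j_a}-t'v_{j_a}\bigr)^{2m_a}, \tag{15}$$
where $P_a=(i_a,j_a)$ and the derivatives are taken at $0$.

Multiply out Eq. 15 and substitute Eq. 13. Each term has $2m$ factors. Those depending on some $i_a$ form its *row side*, and those depending on some $j_a$ form its *column side*. Exactly one factor on each side comes from $v$ and has frequency $\pm3\omega$. All others have frequency $\pm\omega$.

Thus, for $m\le4$, $q_m$ is a finite linear combination, with coefficients independent of $N$ and $\omega$, of *chain sums*
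$$T=\mathbb E_0\sum_{\substack{P_1\le\dots\le P_r\\ P_a\in\pi}}w_{i_b}w_{j_{b'}}\prod_{a=1}^re^{\iota(\theta_ai_a+\theta'_aj_a)},\qquad r\le4 .$$
Here $b$ and $b'$ locate the two factors that come from $v$.

The cells divide the path into *gaps* $a=0,\dots,r$. Put $\Theta_a=\theta_{a+1}+\dots+\theta_r$, and define $\Theta'_a$ similarly. Eqs. 4 and 5 separate the two sides:
$$T=\frac1{g(P_*)}\sum_{k\in\{0,\dots,N\}^{r+1}}R_kR'_k,\qquad R_k=\sum_{l_0+\dots+l_r=N}w_{l_0+\dots+l_{b-1}}\prod_{a=0}^rB(l_a,k_a)e^{\iota\Theta_al_a}. \tag{16}$$
The factor $R'_k$ is defined in the same way from $b'$ and $\Theta'$. Both factors have modulus at most $p^{-5}$.

Call the row side *resonant* if $\Theta_a=\Theta_{a'}$ for some $a<b\le a'$, and similarly for the column side. Resonance means that the frequencies sum to zero over some block of consecutive cells containing the factor from $v$.

A side with at most three factors cannot be resonant. A side with four factors is resonant only if its frequencies are $\pm(\omega,\omega,\omega,-3\omega)$, and the block must then contain all four.

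**Lemma 3.** *If the row side is not resonant, then $R_k=O(e^{-cN})$. If it is resonant and has four factors, then $R_k=O(Ne^{-ck_a})$ for every $a$ with $\Theta_a\ne0$. The same holds for the column side.*

*Proof.* Let $a_-$ maximize $k_a$ over $a<b$, and let $a_+$ maximize it over $a\ge b$.

By the support of $w$, every nonzero summand of $R_k$ has $l_a\ge N/16$ for some $a<b$, and also for some $a\ge b$. If $k_{a_-}\le N/64$ or $k_{a_+}\le N/64$, Eq. 9 makes every summand $O(e^{-cN})$. There are polynomially many summands, and $k_a\le N$, so both claims follow in this case.

Suppose now that $k_{a_-},k_{a_+}>N/64$. Fourier inversion of $w$ and of the constraint $\sum_al_a=N$ gives
$$R_k=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\widehat w(\psi)\,e^{-\iota N\phi}\prod_{a<b}\widehat B_{k_a}(\phi+\psi+\Theta_a)\prod_{a\ge b}\widehat B_{k_a}(\phi+\Theta_a)\,d\phi\,d\psi .$$
A side has at most seven factors, so each difference $\Theta_a-\Theta_{a'}$ is $h\omega$ for an integer $|h|\le9$. Choose $\eta>0$ so that $\omega,2\omega,\dots,9\omega$ are all farther than $3\eta$ from $2\pi\mathbb Z$.

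By Eqs. 6 and 12, the integrand is $O(e^{-cN})$ unless the three angles
$$\psi,\qquad \phi+\psi+\Theta_{a_-},\qquad \phi+\Theta_{a_+}$$
are all within $\eta$ of $2\pi\mathbb Z$. These conditions force $\Theta_{a_-}=\Theta_{a_+}$, which proves the first claim.

If the side has four factors, the same conditions place all four between gaps $a_-$ and $a_+$. Thus $\Theta_{a_+}=0$, and both $\phi$ and $\phi+\psi$ are within $2\eta$ of $2\pi\mathbb Z$. Whenever $\Theta_a\ne0$, the argument of $\widehat B_{k_a}$ is then at distance at least $\eta$ from $2\pi\mathbb Z$. The integrand is therefore $O(Ne^{-ck_a})$. $\square$

**Corollary 2.** *Every chain sum with a nonresonant side is $O(e^{-cN})$. In particular, $q_1,q_2,q_3=O(e^{-cN})$.*

*Proof.* Eq. 16 has polynomially many terms, and $1/g(P_*)=O(\sqrt N)$. Two resonant sides require at least eight factors, hence $m\ge4$. $\square$

Only the terms of $q_4$ with two resonant sides remain. They have four factors on each side, and $\Theta_0=\Theta'_0=0$.

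Call an interior gap $1\le a<r$ *short* if $(\Theta_a,\Theta'_a)\ne(0,0)$. No nonempty proper subfamily of $(\omega,\omega,\omega,-3\omega)$ sums to zero. So an interior gap fails to be short only if it separates all row factors from all column factors. We call a term with such a gap *split*. Define
$$\Lambda(\omega)=\sum_{T}(\text{coefficient of }T)\prod_{a=1}^{r-1}\frac1{\delta(\Theta_a,\Theta'_a)}, \tag{17}$$
where the sum runs over the unsplit terms of $q_4$ with two resonant sides. These occur in conjugate pairs, so $\Lambda$ is real.

**Lemma 4.** *$q_4=\Lambda(\omega)\,w^TEw+o(N)$, and $cN\le w^TEw\le2N+1$.*

*Proof.* The upper bound on $w^TEw$ holds because a path has at most $2N+1$ cells.

For the lower bound, consider the cells $P=(i,j)$ with $|i-N/2|\le N/64$ and $|i-j|\le\eta'\sqrt N$, for a small fixed $\eta'>0$. By Eq. 8, both $g(P)$ and $g(P_*-P)$ are at least $c/\sqrt N$, so $E_{ij}\ge c/\sqrt N$. There are order $N^{3/2}$ such cells, and $w_iw_j\ge1/4$ on each.

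*Truncation.* Let $L=\lceil\log^2N\rceil$, and consider a term with two resonant sides. By Lemma 3, deleting from Eq. 16 all $k$ that have $k_a>L$ at a short gap changes $T$ by $o(1)$. By Eq. 9, so does then restricting both extents of each short gap to at most $L^2$.

At each short gap we may therefore replace $g$ in Eq. 5 by
$$g_L(l,l')=\mathbf 1\{l,l'\le L^2\}\sum_{k\le L}B(l,k)B(l',k).$$
This function takes values in $[0,1]$ and is supported on $O(L^4)$ points. By Eqs. 7 and 9,
$$\sum_{l,l'}g_L(l,l')e^{\iota(\Theta_al+\Theta'_al')}=\frac1{\delta(\Theta_a,\Theta'_a)}+o(1). \tag{18}$$

*Unsplit terms.* All interior gaps are short. Fix their extents and sum over the first cell $P=(i,j)$. No phase depends on $P$, because $\Theta_0=\Theta'_0=0$. The resulting sum is
$$\frac1{g(P_*)}\sum_Pg(P)\,g(P_*-P-H)\,w_{i+h}\,w_{j+h'},$$
where the shifts $H,h,h'$ are $O(L^2)$.

Only $i,j\in[N/8,3N/4]$ contribute. In that range, Eqs. 8 and 12 show that removing the shifts changes the product of the last three factors by $O(L^2/N)$. Since $\sum_Pg(P)=O(N)$, the display equals $w^TEw+O(L^2\sqrt N)$.

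There are $O(L^{12})$ choices of extents. Summing over them and using Eq. 18 gives
$$T=w^TEw\prod_{a=1}^{r-1}\delta(\Theta_a,\Theta'_a)^{-1}+o(N).$$

*Split terms.* These must be added before they are estimated. In a split term, the four row factors occupy either one cell or two cells of their own.

For one cell, the $t$-derivative is $4x_i^3v_i$. By Eq. 13, its resonant part is $4w_i(\iota-\iota)=0$.

For two cells, in rows $i\le i'$, the derivative is $2x_iv_ix_{i'}^2+2x_i^2x_{i'}v_{i'}$. Its resonant part is
$$4(w_{i'}-w_i)\sin\bigl(2\omega(i'-i)\bigr).$$
The gap between these two cells is short, so after truncation this expression is $O(L^2/N)$. The column side behaves in the same way.

It remains to bound chains of four cells with two short gaps. The first and middle gaps each contribute $\sum g=O(N)$. Each short gap contributes $O(L^4)$, and the last gap contributes at most $1$. Including $1/g(P_*)$, the total is
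$$O\bigl(\sqrt N\cdot N^2\cdot L^8\cdot(L^2/N)^2\bigr)=o(N).$$
Corollary 2 accounts for all other terms. $\square$

**Lemma 5.** *$\Lambda(\omega)\to-\frac{13}9(5+\sqrt2)$ as $\omega\to\pi/2$.*

This is a finite calculation, given in full in Appendix A.1.

*Proof of Theorem 2.* By Lemma 5, we can fix $\omega$ with $\omega/\pi$ irrational and $\Lambda(\omega)<0$. Eq. 14, Corollary 2 and Lemma 4 give positive constants such that, for $0<\beta\le1$ and large $N$,
$$Q(\beta)\le C_1\beta e^{-c_1N}-c_2N\beta^4+C_3N^5\beta^5 .$$
The right side is negative for $e^{-c_1N/4}\le\beta\le c_2/(2C_3N^4)$ once $N$ is large. This includes a bandwidth range of the stated form.

By the symmetry of $F$, the function $t\mapsto\beta D_\sigma(X,X+tV)$ and its first derivative vanish at $0$. Its second derivative there is
$$\partial_t\partial_{t'}F=\frac{A(N,N)\,Q(\beta)}{K(X,X)}-(\partial_tF)^2<0 .$$

The entries of $X$ lie in $[-2,2]$ and equidistribute according to the arcsine law, which has no atoms. Their median pairwise distance is therefore bounded below for large $n$, so the eccentricity is bounded. $\square$

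*Completion of the proof of Theorem 1.* Take $\sigma=e^{cn}$ in Theorem 2, and let $Y=X+tV$ with $t\neq0$ small. Then $D_\sigma(X,Y)<0$ and $\Delta\le5$. Rescaling, and embedding $\mathbb R$ in $\mathbb R^d$, gives $\sigma^*(n,d)\ge e^{cn}/5$.

For equal lengths, $\beta D_\sigma\to0$ as $\beta\to0$. By Eq. 2 and the mean value theorem, $S_{\sigma'}(X,Y)<0$ for some $\sigma'>\sigma$. Thus $\sigma^*_{\rm sharp}(n,d)\ge e^{cn}/5$ as well. Decreasing $c$ absorbs the factor $5$, and Corollary 1 supplies the remaining claims. $\square$

## 4 Numerical illustration

Table 1 lists the eigenvalue of Lemma 2 for short series. It also lists $n\sqrt{24/\lambda_n}$, rounded up. By Lemma 1, this ratio $\sigma/\Delta$ suffices for both divergences to be valid on series of length $n$.

**Table 1.** Smallest eigenvalue of the limiting form, and a sufficient bandwidth.

| $n$ | 2 | 3 | 5 | 8 | 11 |
|---|---|---|---|---|---|
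| $\lambda_n$ | $2/3$ | $4/13$ | $16/321$ | $128/48639$ | $1024/8097453$ |
| sufficient $\sigma/\Delta$ | 12 | 27 | 110 | 764 | 4793 |

Violations at large bandwidth are small. By Lemmas 1 and 2, adding $6n^2\|X-Y\|^2/\sigma^2$ to either divergence makes it valid on series of length $n$ with $\Delta\le1$, as soon as $\sigma^2\ge2n$. The exponential threshold concerns exact nonnegativity, and whether the target minimizes the uncorrected loss.

## 5 Conclusions

The nonnegativity conjectured in [4] holds for series of length $n$ above a critical bandwidth and fails at every bandwidth below it. In every dimension, and for both divergences, the critical bandwidth is $e^{\Theta(n)}$ times the diameter.

As with CKA [1], centering leaves a linear kernel, with an error of order $1/\sigma^2$. Here the limiting form is exponentially ill conditioned, and a fourth-order resonance reverses its sign in a suitable direction. Consequently, no lower bound on bandwidth that is polynomial in length and eccentricity guarantees validity.

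## 6 Future Work

We have not determined the base of the exponential, and the constants $c$ and $n_0$ in our lower bound are not explicit. It would be interesting to know whether $n^{-1}\log\sigma^*(n,d)$ converges, and whether the limit depends on $d$. Another question is how the threshold changes when alignments are confined to a band around the diagonal.

## Declarations

No data sets or computer experiments were used. All numerical values follow from the displayed formulas.

## Appendix A: Supplementary information

### A.1 Proof of Lemma 5

In a term of Eq. 17, the row frequencies are $\epsilon(\omega,\omega,\omega,-3\omega)$ and the column frequencies are $\epsilon'(\omega,\omega,\omega,-3\omega)$, with $\epsilon,\epsilon'\in\{\pm1\}$. By Eq. 13, the two factors from $v$ contribute $(\iota\epsilon)(\iota\epsilon')=-\epsilon\epsilon'$. The four minus signs on the column side cancel.

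As $\omega\to\pi/2$, we have $-3\omega\to\pi/2$ modulo $2\pi$. A gap with $s$ row factors and $s'$ column factors to its right therefore has limiting angles $(\epsilon s\pi/2,\epsilon's'\pi/2)$. These do not depend on which factors came from $v$, so that choice contributes a multiplicity of $4\cdot4=16$. Reversing both signs conjugates a term, so it suffices to take $\epsilon=1$ and double the real part.

Put
$$\kappa=\frac1{2z}=\frac{1+\sqrt2}2,\qquad \zeta=\frac{\sqrt2+\iota}3,\qquad \frac1\delta=\kappa\,\tau(s,s').$$
The identities $1-z^2=2z$ and $1+z^2=2\sqrt2\,z$ give the following limiting values of $\tau$.

| $(s,s')$ | $\epsilon'=-1$ | $\epsilon'=+1$ |
|---|---|---|
| $(2,0),(0,2),(4,2),(2,4)$ | $1/\sqrt2$ | $1/\sqrt2$ |
| $(2,2)$ | $1/2$ | $1/2$ |
| $(1,1)$ | $1$ | $\zeta$ |
| $(3,3)$ | $1$ | $\bar\zeta$ |
| $(1,3)$ | $\zeta$ | $1$ |
| $(3,1)$ | $\bar\zeta$ | $1$ |

The only other interior pairs are $(4,0)$ and $(0,4)$, which belong to split terms. Hence no denominator in Eq. 17 tends to zero.

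For a composition $\mathbf m=(m_1,\dots,m_r)$ of $4$, let
$$H_{\epsilon'}(\mathbf m)=\operatorname{Re}\sum\ \prod_{a=1}^r\binom{2m_a}{s_a}\prod_{\text{interior gaps}}\tau .$$
The sum runs over the unsplit allocations $s_1+\dots+s_r=4$ of row factors to cells. By Eq. 15,
$$\lim_{\omega\to\pi/2}\Lambda(\omega)=32\sum_{\mathbf m}(-1)^r\kappa^{r-1}\Bigl(\prod_ae_{m_a}\Bigr)\bigl(H_-(\mathbf m)-H_+(\mathbf m)\bigr).$$

Write $u=\tau(1,1)$ and $y=\tau(1,3)+\tau(3,1)$. Then $(u,y)=(1,2\sqrt2/3)$ for $H_-$, and $(u,y)=(\zeta,2)$ for $H_+$. Summing over allocations gives the next table, in which each entry refers to a single composition.

| $\mathbf m$ | $H(\mathbf m)$ | $H_--H_+$ |
|---|---|---|
| $(4)$ | $70$ | $0$ |
| $(1,3)$ or $(3,1)$ | $15\sqrt2+40\operatorname{Re}u$ | $40(1-\sqrt2/3)$ |
| $(2,2)$ | $18+16y$ | $-32(1-\sqrt2/3)$ |
| $(1,1,2)$ or $(2,1,1)$ | $(12+8y)\operatorname{Re}u+(6+8y)/\sqrt2$ | $52/3-12\sqrt2$ |
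| $(1,2,1)$ | $7+16\sqrt2\operatorname{Re}u+24\lvert u\rvert^2$ | $16/3+16\sqrt2$ |
| $(1,1,1,1)$ | $\frac12\lvert\sqrt2+4u\rvert^2+y\lvert\sqrt2+2u\rvert^2$ | $8\sqrt2-4$ |

The limit is therefore
$$32\Bigl[\kappa\,(80e_1e_3-32e_2^2)\Bigl(1-\frac{\sqrt2}3\Bigr)-\kappa^2e_1^2e_2\,(40-8\sqrt2)+\kappa^3e_1^4\,(8\sqrt2-4)\Bigr]. \tag{19}$$
With $e_1=1/2$, $e_2=1/8$ and $e_3=1/48$, this equals
$$32\Bigl[\frac{1+2\sqrt2}{18}-\frac{11+7\sqrt2}{16}+\frac{13+9\sqrt2}{32}\Bigr]=-\frac{13}9(5+\sqrt2).\qquad\square$$

As a check on signs, Eq. 19 can be evaluated for local kernels that satisfy the positive definiteness condition of [3]. The Cauchy kernel has $e_1=1/2$ and $e_2=e_3=0$, which gives $13+9\sqrt2$. The modified Gaussian of [3], [5] doubles every $e_m$, which gives $32(11+13\sqrt2)/9$. Both values are positive, as expected.

### A.2 Details of the Note in Section 3.1

*Unequal lengths.* Take $X=(1/3)$ and $Y=(0,1,0)$. Their only alignment costs $1/3$. When $Y$ is aligned with itself, four cells have cost $1/2$, and each lies on $5$ of the $13$ paths. Hence
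$$\lim_{\sigma\to\infty}S_\sigma(X,Y)=\frac13-\frac5{13}=-\frac2{39}.$$

*Positive definiteness.* Fix $\sigma$ and $n\ge n_0$. The kernel $K$ is entire on $\mathbb R^n\times\mathbb R^n$ and is unchanged when a common constant is added to both series. Suppose it were positive definite on a neighborhood of the origin.

Limits of finite differences would then show that its matrix of Taylor coefficients, indexed by pairs of monomials, is positive semidefinite. Every symmetric truncation of the Taylor series would be a positive definite kernel on all of $\mathbb R^n$, and so would $K$. Cauchy–Schwarz would give $D_\sigma\ge0$ for all pairs of length $n$. After rescaling, this contradicts Theorem 2.
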